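\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\def\eps{\epsilon}
\def\reals{{\mathbb R}}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\<{\langle}
\def\>{\rangle}
\def\hM{\widehat{M}}
\def\Zm{Z_{\rm max}}
\def\cP{{\cal P}}
\def\cM{{\cal M}}
\def\cS{{\cal S}}
\def\cC{{\cal C}}
\def\cL{{\cal L}}
\def\de{{\rm d}}

\title{Entrywise Matrix Completion under Worst Case Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe about $\eps$ random entries in each row of a random $n\times n$
matrix of rank $r$, each altered by at most $\Zm$ in an arbitrary way. It is
known that the matrix can be reconstructed with root mean square error
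proportional to $\Zm$. We show that this fails for the largest error, whatever
the algorithm. The noise is amplified by a factor of about $n^{1/\beta}$, where
$\beta=\beta(r,\eps)$ solves an explicit equation, and reconstruction is stable
in $\ell_q$ only up to $q\approx\beta$. Our upper and lower bounds on the
exponent differ by a bounded factor, which tends to one as the rank grows. For
rank $\log n$ and order $nr\log n$ samples, the optimal amplification is
$n^{1/4+o(1)}$.
\end{abstract}

\section{Introduction}

A low-rank matrix is determined by a small random sample of its entries,
provided its singular vectors are spread out. This was discovered by
\citet{CR09}, and order $nr\log n$ samples are now known to suffice for an
incoherent $n\times n$ matrix of rank $r$ \citep{Yan26}.

Robustness to noise was established by \citet{CP10} and by \citet{KMO10}. The
latter consider two noise models. In one the errors are independent and
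centered. In the other, the \emph{worst case model}, they are only assumed to be
at most $\Zm$ in absolute value. In the worst case model, their Theorems 1.2 and
1.3 bound the root mean square error of {\sc OptSpace} by $C\kappa^2\sqrt r\,\Zm$,
where $\kappa$ is the condition number.

For independent noise, guarantees of this kind were later extended to every
single entry \citep{AFWZ20,CCFMY20}. The worst case model invites the same
question, the more so because its hypothesis is already entrywise. If each
revealed entry is accurate to within $\Zm$, how accurately can each missing
entry be predicted? We show that the best possible answer is in general larger
than $\Zm$ by a power of $n$, and we identify the power.

\subsection{Model Definition}

Let $u_1,\dots,u_n,v_1,\dots,v_n$ be independent and uniform on the unit sphere
of $\reals^r$. Let $U,V\in\reals^{n\times r}$ have these vectors as rows, and set
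\[
M=UV^T\,.
\]
Such a matrix is incoherent and has condition number close to one. Each position
belongs to the set $E$ of revealed entries with probability $p=\eps/n$,
independently of the other positions and of $M$. We assume throughout that
\begin{equation}\label{eq:range}
r\ge 3\,,\qquad C_0\,r\log n\le\eps\le n\,,
\end{equation}
with $C_0$ a large numerical constant. The entries of $N=M+Z$ are observed on
$E$. The noise $Z$ is \emph{admissible} if $|Z_{ij}|\le\Zm$ for all $i,j$.
Nothing else is assumed, so $Z$ may depend on $M$ and on $E$.

\subsection{Estimators}

An estimator $\hM$ is any measurable function of $E$ and of the observed
entries. It may use $r$, $\eps$, $\Zm$ and the law of $M$.

Our upper bounds concern the simplest ones. Let $\cM$ be the set of $n\times n$
matrices $X$ of rank at most $r$, with operator norm at most $4n/r$ and entries
at most $4$ in absolute value. Let $\cS\subseteq\cM$ consist of those that can
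be written as $U'V'^T$, with $U',V'\in\reals^{n\times r}$ having unit rows. We
call $X$ \emph{consistent} if $|X_{ij}-N_{ij}|\le\Zm$ on $E$. With high
probability $M\in\cS$, so consistent elements of $\cS$ exist, and the estimator
may return any of them.

\subsection{Some Notations}

We write $\ell=\log n$. The norms $\|X\|_2$, $\|X\|_F$ and $\|X\|_\infty$ are the
operator, Frobenius and maximum entry norms, and
$\|X\|_{(q)}=(n^{-2}\sum_{ij}|X_{ij}|^q)^{1/q}$. The operator $\cP_E$ sets the
entries outside $E$ to zero. The letters $C,c$ denote positive numerical
constants that may change from line to line. The parameters $r,\eps,\Zm$ may
depend on $n$, which is assumed large, and `whp' means with probability tending
to one.

We regard $E$ as a bipartite graph whose vertices are the $n$ rows and the $n$
columns. The vector attached to vertex $w$ is denoted by $y_w$, so that $y_w$ is
$u_i$ for row $i$ and $v_j$ for column $j$.

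For $\theta$ uniform on the unit sphere of $\reals^r$, let
\[
m(q)=\E\,(\theta_1^2+\theta_2^2)^{q/2}
=\frac{\Gamma(r/2)\,\Gamma(1+q/2)}{\Gamma((r+q)/2)}\,.
\]
This function decreases to zero and $m(2)=2/r$. The \emph{critical exponent} is
the unique $\beta>2$ such that
\begin{equation}\label{eq:beta}
\eps\, m(\beta)=1\,.
\end{equation}

\subsection{Main Results}

In the next three statements $L=C(r\log n)^6$, and $(K_r)_{r\ge3}$ is a fixed
sequence of numbers larger than one, with $K_r\to1$ as $r\to\infty$.

\subsubsection{The Critical Exponent}

Our first result applies to every estimator, including {\sc OptSpace} and
nuclear norm minimization.

\begin{thm}\label{thm:lower}
For any estimator $\hM$ and any $\Zm>0$, whp there is an admissible $Z$ such that
\[
\frac1n\sum_{j=1}^n|\hM_{1j}-M_{1j}|\ \ge\ \frac1L\,
\min\big\{1\,;\ n^{1/(K_r\beta)}\,\Zm\big\}\,.
\]
\end{thm}

The matrix $M$ here is a typical one and is independent of $E$. Only the noise
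is adversarial. The second result is a converse, and controls the whole
distribution of the errors.

\begin{thm}\label{thm:upper}
Whp the following holds for every $\Zm>0$, every admissible $Z$, every
consistent $X\in\cS$ and every $t\ge1$. The entries with
$|X_{ij}-M_{ij}|>tL\Zm$ can be covered by at most $n\,t^{-\beta/K_r}$ rows and
columns. In particular,
\[
\|X-M\|_\infty\le L\,n^{K_r/\beta}\,\Zm\,.
\]
\end{thm}

\begin{coro}\label{coro:lq}
Let $1\le q\le\infty$ and $\Zm\le n^{-1/\beta}$. Whp, every consistent $X\in\cS$
satisfies
\[
\|X-M\|_{(q)}\le (1+\ell)L\,n^{(K_r/\beta-1/q)_+}\,\Zm\,.
\]
For any estimator, whp some admissible $Z$ forces
$\|\hM-M\|_{(q)}\ge L^{-1}n^{1/(K_r\beta)-1/q}\,\Zm$.
\end{coro}

\begin{proof}
By Theorem \ref{thm:upper}, the $k$-th largest error is at most
$L\Zm\min\{n;n^2/k\}^{K_r/\beta}$. Raise this to the power $q$ and sum over $k$.
The lower bound follows from Theorem \ref{thm:lower} by keeping only the first
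row.
\end{proof}

Thus a guarantee proportional to $\Zm$, up to powers of $r\log n$, holds in
$\ell_q$ for $q$ up to about $\beta$, and deteriorates polynomially beyond that
point.

\subsubsection{Polynomial Rank}

When $r$ is a power of $n$, the factor $L$ is not negligible. The next theorem
covers this regime, and does not require factors with unit rows. Let $k_0\ge2$
be the integer with $\eps^{k_0-1}\le n<\eps^{k_0}$, and let
\[
\Lambda=\max_{k\ge1}\ r^{k/2}\min\Big\{1;\frac{n}{\eps^{k-1}}\Big\}^{1/2}
=r^{k_0/2}\max\Big\{1;\frac{nr}{\eps^{k_0}}\Big\}^{1/2}.
\]

\begin{thm}\label{thm:poly}
$(a)$ Whp, every $X\in\cM$ satisfies
\[
\|X-M\|_\infty\le C^{k_0}\sqrt{\ell}\,\Lambda\,\|\cP_E(X-M)\|_\infty\,.
\]
$(b)$ Suppose $r\ge n^a$ for a fixed $a>0$, and $\eps\le n/2$. For any $\eta>0$,
whp there is $X\in\cM$ with $\|\cP_E(X-M)\|_\infty\le\eta$ and
$\|X-M\|_\infty\ge\ell^{-C(a)}\min\{1;\Lambda\eta\}$. The rows of its factors are
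within $1/\ell$ of those of $U$ and $V$.
\end{thm}

\subsection{Sampling Regimes}

Two cases show what Eq.~(\ref{eq:beta}) means in practice. In both, we take
$\Zm\le n^{-1/\beta}$ and call \emph{amplification} the ratio of the optimal
entrywise error to $\Zm$.

\emph{Fixed rank.} Here $\beta=\Theta(\eps^{2/(r-2)})$. Within the range
(\ref{eq:range}), the amplification is polylogarithmic if and only if
\[
\eps=\Omega\big((\log n/\log\log n)^{(r-2)/2}\big)\,.
\]
With $\Theta(n\log n)$ samples, ranks $3$ and $4$ are entrywise stable in this
sense. For $r\ge5$ the amplification is $\exp\{\Theta((\log n)^{(r-4)/(r-2)})\}$.

\emph{Growing rank.} If $r=n^{o(1)}$ and $\log\log\eps=o(\log r)$, then
$\beta\sim2\log\eps/\log r$ by Remark \ref{rem:moments} below. The amplification
is therefore
\[
n^{\log r/(2\log\eps)+o(1)}\,.
\]
With $\Theta(nr\log n)$ samples this is $n^{1/4+o(1)}$ for $r=\lceil\log n\rceil$,
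and $n^{1/2+o(1)}$ when $\log r\gg\log\log n$. In this regime Theorem
\ref{thm:poly}$(a)$ gives the same exponent, so knowing the norms of the rows
does not help.

The last conclusion extends to factors with i.i.d.\ $N(0,1/r)$ entries when
$r\ge C\log n$. The norms of the rows are then independent of their directions,
and whp lie in $[0.9,1.1]$. Rescaling rows and columns transfers Theorem
\ref{thm:lower}, and also Theorem \ref{thm:poly}$(a)$ with the constant $4$ in
the definition of $\cM$ replaced by $2$.

\subsection{Comparison with Other Approaches to Matrix Completion}

Entrywise guarantees under uniform sampling were proved by \citet{AFWZ20},
\citet{CCFMY20} and \citet{TV25}, among others. They all assume independent
centered noise. Theorem \ref{thm:lower} shows that some assumption of this kind
is necessary.

For arbitrary noise, the guarantees of \citet{CP10} and \citet{KMO10} are in
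Frobenius norm. \citet{KS21} showed that constrained nuclear norm minimization
can amplify small adversarial noise by a dimensional factor. Their result is
about one algorithm, while the obstruction found here is in the data.

The closest work is that of \citet{SSXY20}, who need an entrywise guarantee
under arbitrary bounded noise for an application to reinforcement learning. They
point out that existing methods do not provide one. They obtain one by revealing
a few complete rows and columns, as in cross approximation \citep{GT01}. Our
results show that changing the sampling scheme was unavoidable, once the rank is
moderately large. We know of no earlier lower bound of this kind for uniform
sampling, nor of an earlier appearance of the exponent $\beta$.

Several ideas in the proofs are borrowed. The view of a completion problem as a
framework that may flex is due to \citet{SC10}, and \citet{KT13} propagate
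errors along paths in rank one. Counting sign patterns of low-rank matrices goes
back to \citet{SAJ04}. We use expansion much as in the decoding of expander
codes \citep{SS96}, with edge counts of the type used by \citet{FO05}.
Equation (\ref{eq:beta}) is the usual moment condition for a branching random
walk \citep{B77}.

Three limitations should be stated. For fixed $r$ we determine the exponent only
up to the factor $K_r$ in each direction, and the upper bound uses the unit
norms. Part $(b)$ of Theorem \ref{thm:poly} bounds the diameter of the set of
consistent matrices, which is weaker than a bound for every estimator as in
Theorem \ref{thm:lower}. Finally, we make no claim about the complexity of
finding a consistent matrix.

\subsection{On the Origin of the Exponent}

The following picture is only a guide to the proofs. Turn $u_1$ by a small
angle. The revealed entries of the first row stay unchanged if each neighboring
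$v_j$ is turned by the same rotation. That rotation acts in a plane, so it moves
$v_j$ less than $u_1$, by a factor distributed as
$(\theta_1^2+\theta_2^2)^{1/2}$. The neighbors of these columns must then be
turned, and so on. The adversary can stop along any branch once the displacement
falls below $\Zm$, and absorb the rest into the noise.

Starting from a displacement $t\Zm$, this process visits about $t^\beta$
vertices. It can be carried out as long as it does not exhaust the graph, that
is, for $t$ up to $n^{1/\beta}$. For the lower bound we must control the
collisions between branches, and make sure that the deformed matrix is as
plausible as the original. For the upper bound we must show that no other
deformation does better.

\section{Proof of Theorem \ref{thm:lower}}

We construct a flow on the vectors $(y_w)$ that preserves their joint law, moves
the first row of $M$, and barely changes the revealed entries.

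\subsection{Preliminary Remarks and Definitions}

\begin{remark}\label{rem:moments}
Let $g_r(q)=\frac q2\log\frac{r+q}{2+q}$, an increasing function of $q$. For
$2\le q\le q'$,
\[
(2/r)^{q/2}\le m(q)\le(q/r)^{q/2}\,,\qquad
m(q)/m(q')\ge(q'/q)^{g_r(q)}\,.
\]
\end{remark}

\begin{proof}
The first bound is Jensen's inequality. For the second, write
$m(q)=2^{q/2}\Gamma(1+q/2)/\E\|g\|^q$ with $g$ standard Gaussian in $\reals^r$,
and use $\Gamma(1+s)\le s^s$ for $s\ge1$. Finally, $(\log\Gamma)''(x)\ge1/x$
gives $-q(\log m)'(q)\ge g_r(q)$, which we integrate.
\end{proof}

In this section we fix
\[
q=2^{1/g_r(2)}\beta,\quad h=\lceil\log_2r\rceil+12,\quad\delta=6/h,\quad
\vartheta=r\ell^3n^{-(1-\delta)/q},\quad k_*=\lceil3\ell\rceil .
\]
Remark \ref{rem:moments} gives $\eps m(q)\le1/2$ and
$\eps\le r^{\beta/2}\le r^{q-1}$. Hence
\begin{equation}\label{eq:theta}
p\,\vartheta^{-q}\le r^{-1}\ell^{-6}n^{-\delta}\,,\qquad\vartheta\ge n^{-1/2}\,.
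\end{equation}

Let $o$ be the first row. A \emph{path} will mean a self-avoiding path in the
graph, starting at $o$, of length at most $k_*$. We attach to each path $\pi$ a
vector $\xi_\pi$, orthogonal to the vector of its endpoint. For the trivial path,
$\xi_{(o)}=\Omega_0y_o$ with $\Omega_0=e_1e_2^T-e_2e_1^T$. If $\pi$ ends at $w$
and $\pi'=(\pi,w')$, we set
\begin{equation}\label{eq:recursion}
\xi_{\pi'}=\Omega_\pi y_{w'}\,,\qquad\Omega_\pi=\xi_\pi y_w^T-y_w\xi_\pi^T\,.
\end{equation}
Since $\Omega_\pi$ is skew and $\Omega_\pi y_w=\xi_\pi$, we have
\begin{equation}\label{eq:cancel}
\<\xi_\pi,y_{w'}\>+\<y_w,\xi_{\pi'}\>=0\,.
\end{equation}
Moreover $\|\xi_{\pi'}\|$ equals $\|\xi_\pi\|$ times the length of the projection
of $y_{w'}$ on a plane determined by the vectors on $\pi$. Each new vertex
therefore multiplies the conditional $q$-th moment by $m(q)$, and
\begin{equation}\label{eq:firstmoment}
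\E\sum_{\pi\text{ of length }k}\|\xi_\pi\|^q\le(\eps m(q))^k\le2^{-k}\,.
\end{equation}

A path is \emph{heavy} if it is trivial or $\|\xi_\pi\|>\vartheta$. Initial
segments of heavy paths are heavy. Let $\chi:\reals\to[0,1]$ be smooth, equal to
$0$ below $2\vartheta$ and to $1$ above $3\vartheta$. Put $\chi_{(o)}=1$ and
$\chi_\pi=\chi(\|\xi_\pi\|)$ for the other paths, and call $\pi$ \emph{active} if
$\chi_\pi>0$. For the given graph $E$, consider the differential equation
\begin{equation}\label{eq:flow}
\frac{\de y_w}{\de s}=\sum_{\pi\text{ ending at }w}\chi_\pi\,\xi_\pi\,.
\end{equation}
This is a smooth vector field on a product of spheres. Let $y(s)$ be the
solution started from $y$, and $M(s)$ the corresponding matrix.

\subsection{Auxiliary Lemmas and Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:mult}
With probability at least $1-n^{-4}$, every vertex is the endpoint of at most
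$2^h$ heavy paths.
\end{lemma}

\begin{lemma}\label{lem:flow}
For each $s$, the pair $(y(s),E)$ has the same law as $(y,E)$. Further, let
$T\in(0,1]$, $J=\lceil\ell\rceil$ and $s_i=iT/J$ for $1\le i\le J$. Then whp
\begin{align}
\|\cP_E(M(s)-M)\|_\infty&\le Cr\ell\,\vartheta\,T
&&\text{for all }s\in[0,T]\,,\label{eq:quiet}\\
\frac1n\sum_j|M_{1j}(s_i)-M_{1j}(s_{i'})|&\ge\frac{T}{50\,r\ell^2}
&&\text{for all }i\ne i'\,.\label{eq:apart}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $T=\min\{1;\Zm/(Cr\ell\vartheta)\}$, with $C$ as in Eq.~(\ref{eq:quiet}),
and $D=T/(100r\ell^2)$. Let ${\cal A}$ be the set of pairs $(y,E)$ for which
$n^{-1}\sum_j|\hM_{1j}-M_{1j}|<D$ under every admissible noise.

Suppose that Eqs.~(\ref{eq:quiet}) and (\ref{eq:apart}) hold. By the first, the
data $\cP_E(M)$ can be produced from each of the matrices $M(s_i)$ by an
admissible noise. By the second, the output of the estimator on these data has
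first-row error less than $D$ for at most one of them. So at most one of the $J$
pairs $(y(s_i),E)$ belongs to ${\cal A}$. Each pair has the law of $(y,E)$,
whence $J\,\prob({\cal A})\le1+o(J)$ and $\prob({\cal A})\to0$.

Finally $D\ge\min\{1;n^{(1-\delta)/q}\Zm\}/(Cr^3\ell^6)$. This proves the
theorem for any $K_r\ge2^{1/g_r(2)}/(1-\delta)$, a quantity that tends to one as
$r\to\infty$.
\end{proof}

\subsection{Proof of Lemmas \ref{lem:mult} and \ref{lem:flow}}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
We may assume $\vartheta<1$, since otherwise only the trivial path is heavy. In
a connected graph of cycle rank $k$ there are at most $2^k$ self-avoiding paths
between two given vertices, because their symmetric differences with one of them
lie in the cycle space. So if more than $2^h$ heavy paths end at $w$, their union
has cycle rank larger than $h$.

Build this union by starting with one of the paths, and then traversing the
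others from $o$, one after another. The graph grows by \emph{ears}: segments
whose two ends are in the current graph, and whose edges and interior vertices
are new. Each ear raises the cycle rank by one, and we stop after $h$ ears. An
ear is preceded, on the heavy path that contains it, by a path $\pi$ lying in the
current graph. The path formed by $\pi$ and the interior vertices of the ear is
heavy.

We bound the expected number of such configurations. By
Eq.~(\ref{eq:firstmoment}), the first path contributes at most
$2\vartheta^{-q}\le2n$. The current graph always has at most
$v=(h+1)k_*+1\le C\ell^2$ vertices. Hence $\pi$ and the far end of the next ear
can be chosen in at most $2^hv^2$ ways. Condition on the vectors of the current
graph. By Markov's inequality, the expected number of possible ears with $j\ge0$
interior vertices is at most
\[
n^jp^{j+1}m(q)^j\vartheta^{-q}\le2^{-j}p\,\vartheta^{-q}\,.
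\]
By Eq.~(\ref{eq:theta}), each ear thus contributes a factor at most
$2^{h+1}v^2p\vartheta^{-q}\le n^{-\delta}$. The total is at most
$2n\cdot n^{-\delta h}=2n^{-5}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
\emph{Invariance.} Consider one term of Eq.~(\ref{eq:flow}) as a function of
$y_w$, with the other vectors fixed. Since paths are self-avoiding, it has the
form $\chi(\|\Omega y_w\|)\,\Omega y_w$ or $\Omega y_w$, for a fixed skew matrix
$\Omega$. The field $\Omega y_w$ generates rotations, which leave
$\|\Omega y_w\|$ unchanged. Hence each term is divergence free. By Liouville's
theorem the flow preserves the uniform measure, for every graph $E$.

\emph{Active paths along the flow.} By invariance and a union bound, whp the
conclusion of Lemma \ref{lem:mult} holds at all times in
$[0,1]\cap n^{-3}{\mathbb Z}$. Consider the interval of length $n^{-3}$ that
follows one of these times. As long as every active path was heavy at the start
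of the interval, all vectors move at speed at most $2^h$. The trilinear map
$(\xi,y,y')\mapsto(\xi y^T-y\xi^T)y'$ has norm one, so each $\xi_\pi$ moves at
speed at most $(2k_*+1)2^h\le n^2$. It therefore moves by at most
$1/n<\vartheta$, and no other path can become active. We conclude that whp, at
all times in $[0,1]$, each vertex is the endpoint of at most $2^h$ active paths.

\emph{Revealed entries.} For an edge $\{w,w'\}$,
\[
\frac{\de}{\de s}\<y_w,y_{w'}\>=
\sum_{\pi\text{ ending at }w}\chi_\pi\<\xi_\pi,y_{w'}\>
+\sum_{\pi\text{ ending at }w'}\chi_\pi\<\xi_\pi,y_w\>\,.
\]
Pair each path $\pi$ with its extension $\pi'$ across this edge, when the
extension is a path. By Eq.~(\ref{eq:cancel}), a pair contributes at most
$|\chi_\pi-\chi_{\pi'}|\,\|\xi_{\pi'}\|$. This vanishes unless $\pi$ is active and
$\|\xi_{\pi'}\|<3\vartheta$. So the pairs contribute at most
$6\cdot2^h\vartheta$ in total.

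An unpaired path either has length $k_*$, or has its endpoint adjacent to one of
its own vertices other than the preceding one. Let $\Xi$ be the sum of
$\|\xi_\pi\|$ over all heavy paths of these two kinds. By
Eqs.~(\ref{eq:theta}) and (\ref{eq:firstmoment}),
\[
\E\,\Xi\le\vartheta^{1-q}\Big(2^{-k_*}+\sum_{k\ge1}2^{-k}kp\Big)
\le3p\,\vartheta^{1-q}\le\vartheta\,.
\]
By invariance and Markov's inequality, $\int_0^T\Xi(s)\,\de s\le\ell\vartheta T$
whp. This proves Eq.~(\ref{eq:quiet}).

\emph{The first row.} The sum of the speeds of the columns is at most the sum of
$\|\xi_\pi\|$ over nontrivial heavy paths. The latter vanishes if
$\vartheta\ge1$, and otherwise has mean at most
$\vartheta^{-q}\le n/(r^2\ell^7)$. So whp
\begin{equation}\label{eq:columns}
\frac1n\sum_j\sup_{s\le T}\|v_j(s)-v_j\|\le\frac{T}{r^2\ell^6}\,.
\end{equation}
Only the trivial path ends at $o$, so $u_1(s)=e^{s\Omega_0}u_1$. Whp
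$\|\Omega_0u_1\|\ge1/(\ell\sqrt r)$, and then each difference
$x=u_1(s_i)-u_1(s_{i'})$ has norm at least $T/(2J\ell\sqrt r)$. These differences
are independent of $V$. Whp, for each of them, at least $n/2$ columns satisfy
$|\<x,v_j\>|\ge\|x\|/(10\sqrt r)$. Thus
$n^{-1}\sum_j|\<x,v_j\>|\ge T/(40Jr\ell)$, and Eq.~(\ref{eq:apart}) follows from
Eq.~(\ref{eq:columns}).
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We first show that most rows of the factors of $X$ are accurate. We then show
that each inaccurate row forces many others to be almost as inaccurate.

\subsection{Preliminary Remarks and Definitions}

Let $c_0=10^{-3}$. We work on the event described in the next lemma, which is
proved in Appendix \ref{app}.

\begin{lemma}\label{lem:typical}
Whp the following properties hold.
\begin{itemize}
\item[{\bf P1.}] The singular values of $U$ and $V$ lie in
$[0.9,1.1]\sqrt{n/r}$. Any submatrix formed by $s$ of their rows has squared
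operator norm at most $C(1+(s/r)\log(en/s))$.
\item[{\bf P2.}] If $X$ has rank at most $r$ and $\|\cP_E(X-M)\|_\infty\le\eta$,
then at most $Cn^2r\ell/\eps$ entries satisfy $|X_{ij}-M_{ij}|>\eta$.
\item[{\bf P3.}] For every vertex $w$ and every $x\in\reals^r$, at least
$\eps/2$ neighbors $w'$ of $w$ satisfy $|\<x,y_{w'}\>|\ge\|x\|/(20\sqrt r)$ and
$|\<y_w,y_{w'}\>|\le\sqrt3/2$.
\item[{\bf P4.}] If $|S|\le c_0n$, at most $16|S|/\eps$ vertices have $\eps/4$ or
more neighbors in $S$.
\item[{\bf P5.}] If $|S|\le n/\eps^3$, then $S$ spans at most $2|S|$ edges.
\item[{\bf P6.}] If $r\le n^{1/3}$, then for every symmetric matrix $A$ at least
$n/200$ rows satisfy $|\<u_i,Au_i\>|\ge\|A\|_2/(4r)$.
\end{itemize}
\end{lemma}

From now on $X\in\cM$, and $\eta>0$ satisfies $\|\cP_E(X-M)\|_\infty\le\eta$.
Given a factorization $X=U'V'^T$, denote its vectors by $y'_w=y_w+x_w$, and let
\[
S(t)=\{w:\|x_w\|>t\}\,.
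\]
For every edge $\{w,w'\}$ we have
\begin{equation}\label{eq:edge}
\big|\<x_w,y_{w'}\>+\<y_w,x_{w'}\>+\<x_w,x_{w'}\>\big|\le\eta\,.
\end{equation}
If $t\le1$, then $|X_{ij}-M_{ij}|\le3t$ outside the rows and columns in $S(t)$.

Finally, for $\omega$ uniform on the unit sphere of $\reals^{r-1}$, define
\[
b(\tau)=\eps\,\prob\{\omega_1\ge\tau\}\,,\qquad
\tau_0=\frac1{10\sqrt r}\,,\qquad B=C_2\,r\log r\,,
\]
where $C_2$ is a large numerical constant. We take $C_0\ge3C_2$.

\subsection{Auxiliary Lemmas and Proof of Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:bulk}
There is a constant $C_1$ such that the following holds. Let
$t_0=C_1\sqrt r\,\eta$, and assume $t_0\le1/(40\sqrt r)$. Then $X$ has a
factorization with $|S(t_0)|\le c_0n$, and
\begin{equation}\label{eq:coarse}
|S(80\sqrt r\,t)|\le\frac{16}{\eps}\,|S(t)|
\qquad\text{for }t_0\le t\le\frac1{40\sqrt r}\,.
\end{equation}
If $X\in\cS$ and $r\le n^{1/3}$, the same statement holds with
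$t_0=C_1r^{3/2}\eta$ and with all $y_w'$ of unit norm.
\end{lemma}

Equation (\ref{eq:coarse}) loses a factor $80\sqrt r$ at each step. The next
lemma replaces this factor by $1/\tau$, which may be close to one.

\begin{lemma}\label{lem:growth}
Let $\tau\in[\tau_0,1)$ satisfy $b=b(\tau)\ge B$. Whp, for all $X\in\cS$, all
$\eta$ as above and all integers $k\ge0$, the entries with
$|X_{ij}-M_{ij}|>Cr^5\ell^2\tau^{-k}\eta$ can be covered by at most
$n(b/100)^{-k}$ rows and columns.
\end{lemma}

\begin{lemma}\label{lem:exponent}
There is a sequence $K_r\to1$ such that, for $n$ large, some $\tau\in[\tau_0,1)$
satisfies $b(\tau)\ge\max\{B\,;\,100\,\tau^{-\beta/K_r}\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
A consistent matrix satisfies $\|\cP_E(X-M)\|_\infty\le\eta=2\Zm$. Take $\tau$
from Lemma \ref{lem:exponent}, and let $k\ge0$ be the least integer with
$\tau^{-k}\ge t$. Then $\tau^{-k}\le10\sqrt r\,t$ and
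$(b/100)^{-k}\le t^{-\beta/K_r}$. Lemma \ref{lem:growth} gives the first claim.
For $t>n^{K_r/\beta}$ the number of rows and columns is less than one, which
gives the second.
\end{proof}

Both theorems remain true when $K_r$ is increased, so a single sequence serves
for both.

\subsection{Proof of Lemma \ref{lem:bulk}}

By {\bf P1} and since $r/n\to0$, there is a constant $c_1\in(0,c_0/4)$ such that
any $c_1n$ rows of $U$ or of $V$ form a matrix of norm at most
$0.04\sqrt{n/r}$. Let $\Delta=X-M$, and call an entry \emph{bad} if
$|\Delta_{ij}|>\eta$. By {\bf P2}, for $C_0$ large there are at most $c_1^2n^2$
bad entries. Delete the rows and columns that contain more than $c_1n$ of them.
This removes at most $c_1n$ rows and $c_1n$ columns. A bar will denote
restriction to the remaining ones. The singular values of $\bar U$ and $\bar V$
are at least $0.8\sqrt{n/r}$.

Let $P$ and $Q$ be the projections on the column spaces of $\bar U$ and $\bar V$.
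A vector supported on at most $c_1n$ coordinates shrinks by a factor at least
$20$ under either projection. Splitting $\bar\Delta$ into its bad entries and the
others, we get
\[
\|P\bar\Delta\|_F,\ \|\bar\Delta Q\|_F\le n\eta+\|\bar\Delta\|_F/20\,.
\]
Let $P'$ be a projection of rank $r$ with $P'\bar X=\bar X$. Then
$(I-P')\bar M=-(I-P')\bar\Delta Q$, so that
\[
\|(I-P)P'\|_F=\|(I-P')P\|_F\le\frac{\|\bar\Delta Q\|_F}{0.64\,n/r}\,.
\]
Since $(I-P)\bar\Delta=(I-P)P'\bar X$ and $\|X\|_2\le4n/r$, it follows that
$\|(I-P)\bar\Delta\|_F\le7\|\bar\Delta Q\|_F$. Altogether
$\|\bar\Delta\|_F\le8n\eta+0.4\|\bar\Delta\|_F$, and hence
$\|\bar\Delta\|_F\le14n\eta$.

Take any factorization $X=U_0V_0^T$ with $r$ columns. Put
$G=\bar V_0^T\bar V(\bar V^T\bar V)^{-1}$ and $U'=U_0G$. Then
$\bar U'=\bar U+\bar\Delta\bar V(\bar V^T\bar V)^{-1}$, so
\[
\|\bar U'-\bar U\|_F\le18\sqrt{nr}\,\eta\le0.3\sqrt{n/r}\,.
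\]
In particular $G$ is invertible, and we set $V'=V_0G^{-T}$. From
$\bar U'(\bar V'-\bar V)^T=\bar\Delta(I-Q)$ we get
$\|\bar V'-\bar V\|_F\le28\sqrt{nr}\,\eta$. By Markov's inequality,
$|S(t')|\le c_0n$ for $t'=C\sqrt r\,\eta$.

Suppose now that $X\in\cS$ and $r\le n^{1/3}$, and choose $U_0,V_0$ with unit
rows. Let $A=(G^TG)^{-1}-I$, so that $\<u_i',(I+A)u_i'\>=1$ for all $i$. For rows
outside $S(t')$ this gives $|\<u_i,Au_i\>|\le3t'(1+\|A\|_2)$. By {\bf P6}, and
since $rt'$ is small when $C_1$ is large, $\|A\|_2\le24rt'$. The matrix
$O=G(I+A)^{1/2}$ is orthogonal. The factors
\[
U_0O=U'(I+A)^{1/2}\,,\qquad V_0O=V'(I+A)^{-1/2}
\]
have unit rows, and outside $S(t')$ these rows are within $Crt'$ of those of $U$
and $V$. This is the required factorization.

It remains to prove Eq.~(\ref{eq:coarse}). Let $w\in S(80\sqrt r\,t)$, and let
$w'$ be one of the neighbors given by {\bf P3} for $x=x_w$. If
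$\|x_{w'}\|\le t$, then Eq.~(\ref{eq:edge}) yields
\[
\frac{\|x_w\|}{20\sqrt r}\le\eta+t+t\|x_w\|\le2t+\frac{\|x_w\|}{40\sqrt r}\,,
\]
a contradiction. So $w$ has at least $\eps/2$ neighbors in $S(t)$, and {\bf P4}
applies. \qed

\subsection{Proof of Lemma \ref{lem:growth}}

\emph{Reductions.} Since $b/100\ge e$, the claim for $k=\lfloor\ell\rfloor+1$
says that there are no such entries, and implies the claim for larger $k$. So we
assume $k\le\ell+1$. We may also assume $\tau^2\le1-1/\ell$. Otherwise we apply
the result to $\tau_1=(1-1/\ell)^{1/2}$ with $k=\lfloor\ell\rfloor+1$, for which
$\tau_1^{-k}\le2$.

Set $t=C_3r^{9/2}\ell\,\tau^{-k}\eta$, with $C_3$ large. If
$t>1/(320\sqrt r\,\ell)$ the claim is empty, because $\|X-M\|_\infty\le2$. We
therefore assume
\begin{equation}\label{eq:tsmall}
t\le\frac1{320\sqrt r\,\ell}\,.
\end{equation}
Then Lemma \ref{lem:bulk} applies, and it suffices to prove
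$|S(t)|\le n(b/100)^{-k}$. Let $t_*=(80\sqrt r)^4t_0\le Cr^{7/2}\eta$. Four
applications of Eq.~(\ref{eq:coarse}) give $|S(t_*)|\le n/\eps^3$. If
$\eps>n^{1/3}$ this set is empty and we are done. So we assume
$r\le\eps\le n^{1/3}$, and use the factorization with unit rows. Property
{\bf P5} applies to all subsets of $S(t_*)$.

\emph{Candidates.} For $w,w'$ on opposite sides of the graph, let $\nu_{ww'}$ be
the unit vector along the projection of $y_{w'}$ on $y_w^\perp$. Fix $a$ and $w$
on opposite sides. For $w'\neq a$ on the side of $a$, write
\[
\nu_{ww'}=\cos\phi\ \nu_{wa}+\sin\phi\ \zeta\,,\qquad\phi\in[0,\pi]\,,
\]
where $\zeta$ is a unit vector orthogonal to $y_w$ and $\nu_{wa}$. Let $\cC(a,w)$
be the set of $w'$ such that
\[
|\<y_w,y_{w'}\>|\le\sqrt3/2\,,\qquad\cos\phi\ge\tau\,,\qquad
\sin\phi\ge\tfrac12\sqrt{1-\tau^2}\,.
\]
Choose a $1/(20\sqrt r)$-net of the unit sphere of $\{y_w,\nu_{wa}\}^\perp$, of
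size at most $(41\sqrt r)^r$. For $z_0$ in the net, let $\cC(a,w,z_0)$ consist of
the $w'\in\cC(a,w)$ with $\<\zeta,z_0\>\ge1/(10\sqrt r)$.

Given $y_a$ and $y_w$, the variables $\<y_w,y_{w'}\>$, $\phi$ and $\zeta$ are
independent, and $\phi$ has density proportional to $\sin^{r-3}\phi$. The first
condition has probability at least $0.86$, and the second has probability
$b/\eps$. The third keeps at least half of that. The condition on $\zeta$ has
probability at least $0.45$. Since $nb/\eps\ge n^{2/3}B$, Chernoff's bound shows
that whp
\[
p\,|\cC(a,w)|\le2b\,,\qquad p\,|\cC(a,w,z_0)|\ge b/6\qquad
\text{for all }a,w,z_0\,.
\]
We condition on vectors with this property. Call $(a,w)$ \emph{poor} if, for some
$z_0$, the vertex $w$ has fewer than $b/12$ neighbors in $\cC(a,w,z_0)$. For
$C_2$ large, this has probability at most
$(41\sqrt r)^re^{-b/48}\le e^{-b/50}$.

\emph{Forests.} A rooted forest in the graph is \emph{regular} if it has at least
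one root, it has $s\ge\eps/16$ non-root vertices per root, and each vertex at
depth two or more lies in $\cC(a,w)$, where $w$ is its parent and $a$ its
grandparent. We claim that whp, in every regular forest, at least half of the
non-root vertices $w$ are such that $({\rm parent}(w),w)$ is not poor.

To prove this, consider forests with $s$ non-root vertices in total and
$j_0\le16s/\eps$ roots. The expected number of ways to give $j$ children to a
vertex is at most $\eps^j/j!$ for a root, and $(2b)^j/j!$ otherwise. Hence the
expected number of these forests is at most
\[
(2ne^\eps)^{j_0}(2eb)^s\le(2e^{33}b)^s\,.
\]
If the claim fails for a forest, then $s/4$ vertices on one side form poor pairs
with their parents. These events depend on disjoint sets of edges and are
decreasing, while the presence of the forest is increasing. By the Harris
inequality, the expected number of forests for which the claim fails is at most
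$\sum_{s\ge\eps/16}s\,(4e^{33}b\,e^{-b/200})^s$, which tends to zero. The event
in the claim does not involve $X$.

\emph{One step.} For an edge $\{a,w\}$ define
\[
\Phi(a,w)=|\<x_w,\nu_{wa}\>|+2t\|x_w\|\le2\|x_w\|\,.
\]
Because $y_w$ and $y_w'$ are unit vectors, $\<x_w,y_w\>=-\|x_w\|^2/2$. On an edge
with $|\<y_w,y_{w'}\>|\le\sqrt3/2$, Eq.~(\ref{eq:edge}) therefore gives
\[
|\<x_w,\nu_{ww'}\>+\<x_{w'},\nu_{w'w}\>|
\le2\big(\eta+\|x_w\|^2+\|x_{w'}\|^2\big)\,.
\]
If moreover $w,w'\notin S(t)$, we obtain
\begin{equation}\label{eq:transfer}
\Phi(w,w')\ge|\<x_w,\nu_{ww'}\>|-2t\|x_w\|-2\eta\,.
\end{equation}

Suppose that $w\notin S(t)$ and that $(a,w)$ is not poor. Write the projection of
$x_w$ on $y_w^\perp$ as $\pm(\alpha\nu_{wa}+z)$, with $\alpha\ge0$ and
$z\perp\nu_{wa}$. Then $\|x_w\|\le2(\alpha+\|z\|)$, and so
$\Phi(a,w)\le(1+4t)\alpha+4t\|z\|$. Choose $z_0$ in the net closest to the
direction of $z$. The vertex $w$ has at least $b/12$ neighbors
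$w'\in\cC(a,w,z_0)$. By Eq.~(\ref{eq:tsmall}), each of them satisfies
\[
|\<x_w,\nu_{ww'}\>|\ge\tau\alpha+\frac{\|z\|}{40\sqrt{r\ell}}
\ge\tau\alpha+8t\|z\|\,.
\]
We also have $4t\le\tau/(8\ell)$. By Eq.~(\ref{eq:transfer}), those neighbors
that are outside $S(t)$ satisfy
\begin{equation}\label{eq:step}
\Phi(w,w')\ge(\tau-4t)\alpha+4t\|z\|-2\eta
\ge\tau\Big(1-\frac1{2\ell}\Big)\Phi(a,w)-2\eta\,.
\end{equation}

\emph{Growth.} Define
\[
\sigma_j=\frac{t}{6400\,r}\,\big(\tau(1-1/\ell)\big)^{j-1}\,,\qquad
1\le j\le k+1\,.
\]
For $C_3$ large, all of these exceed $\max\{2t_*;4\ell\eta\}$. In particular,
$\Phi(a,w)\ge\sigma_j$ implies $w\in S(t_*)$. Assume that $S(t)$ is not empty,
and let
\[
R=S\big(t/(80\sqrt r)\big)\subseteq S(t_*)\,,\qquad R_0=R\setminus S(t)\,.
\]
By Eq.~(\ref{eq:coarse}), $|R_0|\ge|R|/2\ge\eps|S(t)|/32$. We construct regular
forests $F_1,\dots,F_{k+1}$ with root set $R_0$. The $s_j$ non-root vertices $w$
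of $F_j$ will lie outside $R$ and satisfy $\Phi({\rm parent}(w),w)\ge\sigma_j$.

For each $a\in R_0$, take the $\eps/2$ neighbors $w$ given by {\bf P3} for
$x=x_a$. They satisfy $|\<x_a,\nu_{aw}\>|\ge\|x_a\|(1/(20\sqrt r)-t/2)$. By
Eq.~(\ref{eq:transfer}), each is either in $R$ or has
$\Phi(a,w)\ge t/(3200r)-2\eta\ge\sigma_1$. These neighbors and $R_0$ thus form a
subset of $S(t_*)$, which spans at least $\eps|R_0|/4$ edges. By {\bf P5} it has
at least $\eps|R_0|/8$ vertices, of which at least $\eps|R_0|/16$ are outside
$R$. Attach each of the latter to a root that selected it. This is $F_1$.

Given $F_j$, at least $s_j/2$ of its non-root vertices form a pair with their
parent that is not poor. For each such $w$ take the $b/12$ neighbors $w'$ found
above. By Eq.~(\ref{eq:step}), each is either in $R$ or has
$\Phi(w,w')\ge\sigma_{j+1}$. These neighbors and the non-root vertices of $F_j$
form a subset of $S(t_*)$ spanning at least $s_jb/48$ edges. By {\bf P5} it has
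at least $s_jb/96$ vertices, and at most $|R|\le s_j$ of them are in $R$. Attach
each new vertex outside $R$ to a vertex that selected it. The resulting forest
$F_{j+1}$ is regular, and $s_{j+1}\ge s_jb/100$.

Finally, $2n\ge s_{k+1}\ge(b/100)^k\eps^2|S(t)|/512$, which proves the lemma.
\qed

\subsection{Proof of Lemma \ref{lem:exponent}}

For $q\ge2$ we have
\[
\E|\omega_1|^q
=\frac{\Gamma(\frac{r-1}2)\,\Gamma(\frac{q+1}2)}{\sqrt\pi\,\Gamma(\frac{r+q-1}2)}
\ge\frac{m(q)}{2\sqrt r}\,,
\]
because $\Gamma(x+1/2)/\Gamma(x)$ is increasing and at most $\sqrt x$. Also
$\E|\omega_1|^q\ge r^{-q/2}\ge100\,\tau_0^q$.

Suppose that no $\tau$ works for a given value $K>1$. Then
$b(\tau)\le B+100\tau^{-\beta/K}$ on $[\tau_0,1)$. Let $q=\beta/\sqrt K$, and
assume $q\ge2$. Integrating the tail of $|\omega_1|$,
\[
0.99\,\eps\,\E|\omega_1|^q\le2\int_{\tau_0}^1q\tau^{q-1}b(\tau)\,\de\tau
\le2B+\frac{200}{1-K^{-1/2}}\,.
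\]
Together with Remark \ref{rem:moments}, this yields
\begin{equation}\label{eq:contra}
K^{g_r(q)/2}\le\frac{m(q)}{m(\beta)}=\eps\,m(q)\le\frac{Cr^2}{1-K^{-1/2}}\,.
\end{equation}

For fixed $r$ we have $g_r(q)\ge g_r(2)>0$, so Eq.~(\ref{eq:contra}) fails once
$K$ is large enough. The condition $q\ge2$ holds for large $n$, since
$\beta\to\infty$. This handles any bounded range of $r$.

For $r$ above a large constant, take $K=1+(\log r)^{-1/2}$. If $\beta\ge\log r$,
then $g_r(q)\ge c\log^2r$, and Eq.~(\ref{eq:contra}) fails again. If
$\beta<\log r$, we use $\tau=\tau_0$. Then $b(\tau_0)\ge0.45\eps\ge B$. Further
$\eps\ge(r/\log r)^{\beta/2}$ by Remark \ref{rem:moments}, so
$0.45\eps\ge100(100r)^{\beta/(2K)}=100\,\tau_0^{-\beta/K}$. \qed

\section{Proof of Theorem \ref{thm:poly}}

\begin{proof}[Proof of part $(a)$]
Let $\eps_1=\eps/16$, and let $k_1$ be the integer with
$\eps_1^{k_1-1}\le n<\eps_1^{k_1}$. Then $2\le k_1\le3k_0$. With $C_4$ large, set
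\[
t_0=C_1\sqrt r\,\eta\,,\qquad
\lambda=C_4\max\{\ell\,;\,nr/\eps_1^{k_1}\}^{1/2}\,,\qquad
t=(80\sqrt r)^{k_1-1}\,80\lambda t_0\,.
\]
Comparing with the terms $k=k_1$ and $k=k_1+1$ in the definition of $\Lambda$, we
find $t\le C^{k_0}\sqrt\ell\,\Lambda\eta$. Since $\|X-M\|_\infty\le5$, we may
assume $t\le1$. Then Lemma \ref{lem:bulk} applies, and it suffices to show that
$S(t)$ is empty.

Let $w\in S(80\lambda t_0)$, and consider its $\eps/2$ neighbors $w'$ given by
{\bf P3} for $x=x_w$. By {\bf P4}, there are at most $c_0n/\eps_1$ vertices $w$
for which $\eps/4$ of these neighbors lie in $S(t_0)$. Each of the other vertices
$w$ has $\eps/4$ such neighbors outside $S(t_0)$. For those,
Eq.~(\ref{eq:edge}) gives
\[
|\<y_w,x_{w'}\>|\ge\frac{\|x_w\|}{40\sqrt r}-\eta\ge\frac{\lambda t_0}{\sqrt r}
\ge\frac{\lambda\|x_{w'}\|}{\sqrt r}\,.
\]
For a given $w'$, the number $s$ of vertices $w$ satisfying this inequality obeys
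$s\lambda^2/r\le C(1+s\ell/r)$, by {\bf P1}. Hence $s\le Cr/\lambda^2$. Counting
the pairs $(w,w')$, we obtain
\[
|S(80\lambda t_0)|\le\frac{c_0n}{\eps_1}+\frac{Cnr}{\lambda^2\eps}
<\eps_1^{k_1-1}\,.
\]
Now $k_1-1$ applications of Eq.~(\ref{eq:coarse}) give $|S(t)|<1$.
\end{proof}

\begin{proof}[Proof of part $(b)$]
Constants in this proof may depend on $a$, and $k_0$ is bounded. Let $o$ be the
first row, and $j_*$ the first column not adjacent to it, which exists whp. Add
the virtual edge $\{o,j_*\}$, and let $\cL_k$ be the set of vertices at distance
$k$ from $o$. The \emph{parents} of $w\in\cL_k$ are its neighbors in $\cL_{k-1}$
along edges of $E$. Whp $|\cL_k|\le(2\eps)^k$. Exposing the layers in turn and
using Chernoff's bound, whp each vertex of $\cL_k$ has at most
\[
d_k=C\ell\max\{1;\eps^k/n\}
\]
parents, for $k\le k_0$. Let $k_2=k_0$ if $\eps^{k_0}/n\le r/\ell^3$, and
$k_2=k_0-1$ otherwise. Then $k_2\ge1$, and $d_k\le Cr/\ell^2$ for $k\le k_2$.

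Fix $t\le1/\ell$ and put $x_o=t\,v_{j_*}$. For $w\in\cL_k$, with $k=1,\dots,k_2$
in turn, let $x_w$ be the least squares solution of minimum norm of the system
\begin{equation}\label{eq:repair}
\<y_{w'}+x_{w'},x_w\>=-\<x_{w'},y_w\>\qquad\text{for all parents }w'\text{ of }w\,.
\end{equation}
Set $x_w=0$ for all other vertices. Note that $x_{j_*}=0$, since $j_*$ has no
parent. Let $X$ be the matrix with vectors $y_w+x_w$. Then
$X_{1j_*}-M_{1j_*}=t$.

Condition on the graph. If $w'$ is a parent of $w$, then $y_w$ is independent of
$x_{w'}$. So whp $|\<x_{w'},y_w\>|\le C\sqrt{\ell/r}\,\|x_{w'}\|$ for all such
pairs. Also, in layers up to $k_2$, whp the vectors of the parents of each vertex
form a matrix with smallest singular value at least $3/4$. This follows from the
singular value bound quoted in Appendix \ref{app}, applied to the transpose,
because $d_k=o(r)$ and $r\ge n^a$.

Let $\mu_k$ be the largest $\|x_w\|$ in $\cL_k$. A vertex of $\cL_1$ has at most
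one parent, so $\mu_1\le Ct\sqrt{\ell/r}\le1/(20\sqrt r)$. Suppose
$2\le k\le k_2$ and $\mu_{k-1}\le1/(20\sqrt r)$. Then the matrix of the system
(\ref{eq:repair}) has smallest singular value at least $1/2$. Hence the system is
solved exactly, and
\[
\mu_k\le C\sqrt{d_k\ell/r}\ \mu_{k-1}\le\mu_{k-1}\,.
\]
By induction all vectors other than $y_o$ move by at most $1/(20\sqrt r)$, and
$X\in\cM$ by {\bf P1}.

By Eq.~(\ref{eq:repair}), $X$ and $M$ agree on all edges of $E$ except those
between $\cL_{k_2}$ and $\cL_{k_2+1}$. On these edges the difference is at most
\[
C\sqrt{\ell/r}\ \mu_{k_2}\le t\,\ell^{C}r^{-(k_2+1)/2}
\max\{1;\eps^{k_2}/n\}^{1/2}\le t\,\ell^{C'}/\Lambda\,,
\]
for either value of $k_2$. We conclude by taking
$t=\min\{1/\ell\,;\,\Lambda\eta/\ell^{C'}\}$.
\end{proof}

\appendix
\section{Typical Properties of the Random Instance}\label{app}

We use two published bounds. First, a matrix with $s$ independent isotropic
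sub-Gaussian rows in $\reals^d$ has all its $d$ singular values within
$C\sqrt d+x$ of $\sqrt s$, with probability at least $1-2e^{-cx^2}$
\citep[Theorem 5.39]{V12}. The vectors $\sqrt r\,y_w$ qualify, with numerical
constants. Second, $k'$ real polynomials of degree at most $d$ in $k$ variables,
with $2\le k\le k'$, take at most $(50dk'/k)^k$ sign patterns \citep{W68,PR93}.

\begin{proof}[Proof of Lemma \ref{lem:typical}]
{\bf P1.} Apply the first bound, with $x^2=Cs\log(en/s)$ for submatrices, and
take a union bound over the sets of $s$ rows.

{\bf P2.} Condition on $M$. The set of entries with $|X_{ij}-M_{ij}|>\eta$ is
determined by the signs of $2n^2$ quadratic polynomials in the $2nr+1$ variables
$U',V',\eta$. So there are at most $e^{C'nr\ell}$ such sets. A given set of size
at least $Cn^2r\ell/\eps$ avoids $E$ with probability at most $e^{-Cnr\ell}$.

{\bf P3.} Let $x_0$ be a fixed unit vector. Given $y_w$, the conditions
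$|\<x_0,y_{w'}\>|\ge1/(10\sqrt r)$ and $|\<y_w,y_{w'}\>|\le\sqrt3/2$ hold
together with probability at least $3/4$. So at least $\eps/2$ neighbors satisfy
both, except with probability $e^{-\eps/24}$. Take a union bound over $w$ and
over a $1/(20\sqrt r)$-net of size at most $(41\sqrt r)^r$.

{\bf P4.} It suffices to treat $S$ on one side of the graph. Let $|S|=s\le c_0n$
and $s'=\lceil16s/\eps\rceil$. The probability that $s'$ given vertices send
$s'\eps/4$ or more edges to $S$ is at most
\[
(4es/n)^{s'\eps/4}\le(s/en)^{s'\eps/8}\le(s/en)^se^{-s'\eps/16}\,.
\]
There are at most $(en/s)^sn^{s'}$ choices of the two sets, and
$ne^{-\eps/16}\le n^{-3}$.

{\bf P5.} For $s\le n/\eps^3$, the expected number of sets of $s$ vertices
spanning at least $2s$ edges is at most
$(2en/s)^s(e\eps s/8n)^{2s}\le\eps^{-s}$.

{\bf P6.} Let $\|A\|_2=1$ and $Y=\<u_1,Au_1\>$. Then
$\E Y^2\ge2/(r(r+2))\ge r^{-2}$. Writing $u_1$ as a normalized Gaussian vector
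and using hypercontractivity for quadratic polynomials, we get
$\E Y^4\le81(\E Y^2)^2$. By the Paley--Zygmund inequality, $|Y|\ge1/(2r)$ with
probability at least $1/144$. So at least $n/200$ rows have this property, except
with probability $e^{-cn}$. Take a union bound over a $1/(4r)$-net in operator
norm, of size at most $(9r)^{r^2}=e^{o(n)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2020)]{AFWZ20}
E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong. Entrywise eigenvector analysis of random
matrices with low expected rank. \emph{Ann. Statist.}, 48, 2020.

\bibitem[Biggins(1977)]{B77}
J.~D. Biggins. Chernoff's theorem in the branching random walk.
\emph{J. Appl. Probab.}, 14, 1977.

\bibitem[Cand\`es and Plan(2010)]{CP10}
E.~J. Cand\`es and Y.~Plan. Matrix completion with noise.
\emph{Proc. IEEE}, 98, 2010.

\bibitem[Cand\`es and Recht(2009)]{CR09}
E.~J. Cand\`es and B.~Recht. Exact matrix completion via convex optimization.
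\emph{Found. Comput. Math.}, 9, 2009.

\bibitem[Chen et~al.(2020)]{CCFMY20}
Y.~Chen, Y.~Chi, J.~Fan, C.~Ma and Y.~Yan. Noisy matrix completion:
Understanding statistical guarantees for convex relaxation via nonconvex
optimization. \emph{SIAM J. Optim.}, 30, 2020.

\bibitem[Feige and Ofek(2005)]{FO05}
U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs.
\emph{Random Structures Algorithms}, 27, 2005.

\bibitem[Goreinov and Tyrtyshnikov(2001)]{GT01}
S.~A. Goreinov and E.~E. Tyrtyshnikov. The maximal-volume concept in
approximation by low-rank matrices. \emph{Contemp. Math.}, 280, 2001.

\bibitem[Keshavan et~al.(2010)]{KMO10}
R.~H. Keshavan, A.~Montanari and S.~Oh. Matrix completion from noisy entries.
\emph{J. Mach. Learn. Res.}, 11:2057--2078, 2010.

\bibitem[Kir\'aly and Theran(2013)]{KT13}
F.~J. Kir\'aly and L.~Theran. Obtaining error-minimizing estimates and universal
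entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337, 2013.

\bibitem[Krahmer and St\"oger(2021)]{KS21}
F.~Krahmer and D.~St\"oger. On the convex geometry of blind deconvolution and
matrix completion. \emph{Comm. Pure Appl. Math.}, 74, 2021.

\bibitem[Pollack and Roy(1993)]{PR93}
R.~Pollack and M.-F. Roy. On the number of cells defined by a set of
polynomials. \emph{C. R. Acad. Sci. Paris}, 316, 1993.

\bibitem[Shah et~al.(2020)]{SSXY20}
D.~Shah, D.~Song, Z.~Xu and Y.~Yang. Sample efficient reinforcement learning via
low-rank matrix estimation. arXiv:2006.06135, 2020.

\bibitem[Singer and Cucuringu(2010)]{SC10}
A.~Singer and M.~Cucuringu. Uniqueness of low-rank matrix completion by rigidity
theory. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2010.

\bibitem[Sipser and Spielman(1996)]{SS96}
M.~Sipser and D.~A. Spielman. Expander codes.
\emph{IEEE Trans. Inform. Theory}, 42, 1996.

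\bibitem[Srebro et~al.(2004)]{SAJ04}
N.~Srebro, N.~Alon and T.~Jaakkola. Generalization error bounds for
collaborative prediction with low-rank matrices. In \emph{Advances in Neural
Information Processing Systems}, 2004.

\bibitem[Tran and Vu(2025)]{TV25}
B.~Tran and V.~Vu. Fast exact recovery of noisy matrix from few entries: the
infinity norm approach. arXiv:2501.19224, 2025.

\bibitem[Vershynin(2012)]{V12}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In
\emph{Compressed Sensing: Theory and Applications}. Cambridge University Press,
2012.

\bibitem[Warren(1968)]{W68}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds.
\emph{Trans. Amer. Math. Soc.}, 133, 1968.

\bibitem[Yan et~al.(2026)]{Yan26}
H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu and B.~Zhou. Achieving
order-optimal matrix completion via nuclear norm minimization.
arXiv:2612.05894, 2026.

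\end{thebibliography}

\end{document}
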